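# Sweep-Sign SGD: Stateless Majority Vote on Heterogeneous Data at the Rate $T^{-1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) calls for methods that communicate little, keep no per-worker state and converge on heterogeneous data. The Sto-SIGNSGD method of Jin et al. is stateless and exchanges one bit per coordinate through a majority vote, but its main guarantee has an error floor. The best published floor-free rate that we know of for stateless one-bit methods is $T^{-1/4}$ in the gradient norm, and it requires a randomized server. We propose Sweep-SIGNSGD, which keeps the plain majority vote and arranges the votes so that their noise cancels across rounds. With exact local gradients, it has no floor, converges at the rate $\tilde O(T^{-1/3})$, and gains a factor $\sqrt M$ in rounds from $M$ workers. We also prove a lower bound that covers all stateless compressors and all learning rate schedules. With high dimension and many workers, the two bounds agree in every parameter up to logarithmic factors. The upper bound extends to Byzantine attackers.

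## 1 Introduction

Communication is a main cost of FL. SIGNSGD with majority vote [2] reduces it to one bit per coordinate in each direction. However, when the workers hold different data, the majority of the local signs need not be the sign of the global gradient, and the method can fail to converge [3].

Jin, Huang, He, Dai and Wu [1] address this problem by randomizing the signs. Their method needs no momentum, error buffer or stored gradient. To state their result, let $d$ be the dimension, $T$ the number of rounds, $M$ the number of workers, $L$ the smoothness constant and $\Delta$ the initial objective gap. Let $\boldsymbol b$ be a vector of coordinate-wise gradient bounds, and define
$$A=\sqrt{dL\Delta/T},\qquad \Phi=\|\boldsymbol b\|_1/\sqrt M .$$
With a tuned learning rate, their main theorem [1, Theorem 2] bounds the average $\ell_1$ gradient norm by $O(A+\Phi)$. The term $\Phi$ does not decrease with $T$.

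In this work, we replace this bound by
$$\tilde O\big(A+A^{2/3}\Phi^{1/3}\big).$$
The server and the communication per round are unchanged, and the workers remain stateless. We change the compressor and let the learning rate follow a fixed periodic pattern. We then show that, in a broad range of parameters, no choice of these two ingredients does better by more than logarithmic factors.

The idea is that one majority vote can compare a count of bits with a threshold. If the threshold sweeps through all its values, the outcomes add up to twice the centered count, with no noise. We apply this to each binary digit of the local gradients. The main difficulty is that the model moves during a sweep, and a stateless worker cannot hold its digits fixed.

## 2 Related Works

**Majority Vote with Heterogeneous Data:** Chen et al. [3] and Jin et al. [1, Theorem 4] remove the floor by letting the injected noise grow with $T$, which gives $O(d^{3/8}T^{-1/8})$ in the $\ell_2$ norm. Later bounds for the plain vote with momentum or variance reduction retain a term $d/\sqrt M$ [4, 5, 6]. A three-worker example in [7] shows that a floor does occur for stochastic signs. By randomizing the server's sign, Jiang et al. [5, 6] obtain $O(d^{1/4}T^{-1/4})$ in the $\ell_2$ norm. The result [6, Theorem 4.4] allows the momentum to be switched off, so it is the closest stateless benchmark.

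**Methods with Memory:** Gradient tracking with compression attains $T^{-1/2}$ for exact gradients [8]. For stochastic gradients, Jiang, Li and Zhang [7] attain $T^{-1/3}$ with a gradient estimate stored at the server and gradient evaluations at two successive iterates. These methods keep state and do not aggregate by majority vote. We do not claim to improve their rates.

**Digits and Correlated Randomness:** Our construction borrows several ideas. Sending single binary digits is the bit-pushing approach of [9], and differences of successive quantizations appear in multilevel compression [10]. Compression has been correlated across workers [11] and across rounds [12]. The benefit of sampling without replacement is familiar from random reshuffling [13]. Our threshold order is a without-replacement variant of the Haar thinning of Dwivedi et al. [14]. One step of our proof uses the description-length argument of adaptive data analysis [15].

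**Our Contributions.**

1. We give a stateless one-bit compressor for which the plain majority vote converges at the rate $\tilde O(A+A^{2/3}\Phi^{1/3})$, for every dimension and every odd $M\ge3$. It needs bounded heterogeneity instead of bounded gradients.
2. We prove a lower bound for all stateless majority-vote methods, which matches this rate when $d$ and $M$ are large.
3. We show that $B$ Byzantine attackers who do not know the random seed add only $\tilde O(B\|\boldsymbol b\|_1/M)$.

## 3 Problem Formulation

We minimize $F(w)=\frac1M\sum_{m=1}^M f_m(w)$ over $\mathbb R^d$, where $M\ge3$ is odd. As in [1, Theorem 2], all workers participate and compute exact local gradients. We write $\nabla_i$ for the $i$-th partial derivative, $\mathrm{clip}$ for the projection onto $[-1,1]$, and set $\mathrm{sign}(0)=1$.

> **Algorithm 1: Stateless sign descent with majority vote**
>
> **Input:** learning rates $\eta_t\ge0$ and Borel compressors $q_{t,m}:\mathbb R^d\to\{\pm1\}^d$, determined in advance by the problem parameters and a shared random seed.
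>
> **on server:** pull $q_{t,m}(\nabla f_m(w^{(t)}))$ from each worker $m$, and push $\tilde{\boldsymbol g}^{(t)}=\mathrm{sign}\big(\sum_m q_{t,m}(\nabla f_m(w^{(t)}))\big)$.
>
> **on each worker:** update $w^{(t+1)}=w^{(t)}-\eta_t\tilde{\boldsymbol g}^{(t)}$.

A vote thus depends on the data only through the worker's current gradient. Sto-SIGNSGD with a fixed $\boldsymbol b$ is an instance of Algorithm 1.

**Assumption 1** (Lower bound). $F(w^{(0)})-\inf F\le\Delta$, where $\Delta>0$.

**Assumption 2** (Smoothness). For some $L>0$ and all $w,w'$,
$$\frac1M\sum_m\|\nabla f_m(w)-\nabla f_m(w')\|_2^2\le L^2\|w-w'\|_2^2 .$$

**Assumption 3** (Bounded heterogeneity). $|\nabla_if_m(w)-\nabla_iF(w)|\le b_i$ for all $w,m,i$.

Assumption 2 implies that $F$ is $L$-smooth. It is stronger than the assumption in [1], which concerns $F$ alone, but weaker than the smoothness of every $f_m$ used in [5, 6, 7]. Assumption 3 follows from the gradient bound in [1] after doubling $\boldsymbol b$.

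Throughout, let
$$\Lambda=6\ln\big(M(1+\Phi/A)\big)>6 .$$
We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le\Lambda^CY$ for an absolute constant $C$.

## 4 Algorithms and Convergence Analysis

### 4.1 The Compressor *sweep-sign*

The order of the thresholds must be evenly spread, so that the model stays near its starting point. It must also be hard to predict, so that small changes in the gradients rarely change an outcome.

**Definition 1** (Sweep). Let $R=2^r$. Place the $R$ half-integers of $(-R/2,R/2)$ in increasing order at the leaves of a complete binary tree. A *sweep* $\kappa(1),\dots,\kappa(R)$ draws the leaves without replacement, by walking down from the root for each draw. At each node, a child has weight equal to its number of unused leaves. If one weight is strictly larger, it is multiplied by $1+1/r$. A child is then chosen with probability proportional to its weight.

The parameters are given below. Here $B$ is the number of attackers, which is zero until Section 5, and $C_0$ is a large absolute constant fixed in the proof.
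$$\sigma=17\sqrt{\Lambda/M}+12B/M,\qquad \Theta=\sigma\|\boldsymbol b\|_1+\Lambda^{2C_0}A,\qquad \epsilon=(A^2\Theta)^{1/3},\qquad \eta=\frac{\epsilon}{Ld},$$
$$\tau_i=\sigma b_i+\Theta/d,\qquad s_i=(4+1/\sigma)\tau_i,\qquad J=\lceil2\Lambda\rceil .$$
Let $R$ be the least power of two with $R\ge16M\sigma$, and let
$$K=\min\{R,\lfloor\Lambda^{-C_0}\Theta/\epsilon\rfloor\}.$$
We have $K\ge1$ because $\Theta/\epsilon\ge\Lambda^{4C_0/3}$.

Let $S_1$ consist of the first $\min\{R,(M-1)/2\}$ workers and $S_2$ of the others. A *channel* is a triple $c=(j,a,S)$ with *level* $j\in\{0,\dots,J\}$, index $a\in\{0,1,2,3\}$ and group $S\in\{S_1,S_2\}$. Its offset $o_c$ is $\lfloor|S|/2\rfloor$ for even $a$ and $\lceil|S|/2\rceil$ for odd $a$.

**Definition 2** (*sweep-sign*). The rounds are divided into blocks of $K$ passes. A pass has one round for each channel, followed by two guard rounds. A block therefore has $N=K(8J+10)$ rounds.

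For each block, the seed supplies fresh independent variables: $\varphi_m$ and $\theta_{m,i,j}$ uniform on $[0,1)$, $\xi_m$ uniform on $\{0,1,2,3\}$, and a sweep $\kappa_c$ for each channel. With $\varphi_{M+1}=\varphi_1$ and $n_{m,i,-1}=0$, define
$$z_{m,i}(w)=\mathrm{clip}\big(\nabla_if_m(w)/s_i\big)+\varphi_m-\varphi_{m+1},$$
$$n_{m,i,j}(w)=\lfloor2^jz_{m,i}(w)+\theta_{m,i,j}\rfloor,\qquad D_{m,i,j}=n_{m,i,j}-2n_{m,i,j-1}.$$
The votes on coordinate $i$ at the current model $w$ are as follows.

- **Channel $c=(j,a,S)$ in pass $k$.** The learning rate is $2^{-j}\eta$. Worker $m\in S$ votes $2\beta_{m,i,c}(w)-1$, where
$$\beta_{m,i,c}(w)=\mathbb 1\{(a+\xi_m)\bmod4<D_{m,i,j}(w)+2\}.$$
Among the workers outside $S$, the first $p=M/2-o_c-\kappa_c(k)$ vote $+1$ and the others vote $-1$. There are two exceptions: all $M$ workers vote $-1$ if $p<0$, and all vote $+1$ if $p>M-|S|$.
- **Guard rounds.** The learning rate is $16\eta$. Worker $m$ sends a fresh independent sign with mean $\mathrm{clip}\big(\sigma(\nabla_if_m(w)\mp\tau_i)/(2\tau_i)\big)$. The minus sign is used in the first guard round and the plus sign in the second.

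We call Algorithm 1 with these choices Sweep-SIGNSGD.

**Remark 1.** The workers outside $S$ serve to set the threshold of the vote. The guard rounds apply the *sto-sign* compressor of [1] to shifted gradients. With high probability, they cancel each other when $|\nabla_iF|$ is small and override the channels when it is large.

### 4.2 Convergence Rate

**Theorem 1.** Under Assumptions 1–3, Sweep-SIGNSGD satisfies, for every $T\ge1$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_1\lesssim A+A^{2/3}\Phi^{1/3}=\sqrt{\frac{dL\Delta}{T}}+\left(\frac{dL\Delta\,\|\boldsymbol b\|_1}{\sqrt M\,T}\right)^{1/3}.$$

The proof compares each block with one in which the gradients are frozen. Frozen votes produce a scaled gradient step, up to an error $\tilde O(\eta)$ per coordinate that disappears when the sweep is complete. The main work is to bound the number of outcomes that differ from the frozen ones. All proofs are in the supplementary material.

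**Corollary 1.** If $b_i=b$ for all $i$, and $L,\Delta,b$ are treated as constants, then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_2=\tilde O\big((d/T)^{1/2}+(d/M)^{1/6}T^{-1/3}\big).$$

**Remark 2.** Since $A^{2/3}\Phi^{1/3}\le A+\Phi$, Theorem 1 is never worse than [1, Theorem 2] by more than a logarithmic factor. Once $A<\Phi$, it gains a factor $(\Phi/A)^{2/3}$, up to logarithms. Both terms in Corollary 1 are smaller than the rate $(d/T)^{1/4}$ of [5, 6] whenever $T>d$. Those two works also allow stochastic gradients, which we do not treat.

### 4.3 A Matching Lower Bound

**Theorem 2.** There is an absolute constant $c_*>0$ with the following property. Fix $d,T\ge1$, an odd $M\ge3$ and $L,\Delta,b>0$, and let $b_i=b$ for all $i$. For every instance of Algorithm 1, there are functions satisfying Assumptions 1–3 for which
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_1\ge c_*A\min\big\{(1+\Phi/A)^{1/3},\ T^{1/2},\ d^{1/4},\ e^{c_*M}\big\}.$$

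**Remark 3.** For the averaged criterion of [1], Theorem 1 is therefore optimal up to a power of $\Lambda$ whenever
$$1+\Phi/A\le\min\{T^{3/2},\,d^{3/4},\,e^{3c_*M}\}.$$
The compressors in Theorem 2 may mix coordinates, and they may be correlated arbitrarily across workers and rounds. We do not claim optimality outside this range.

## 5 Byzantine Resilience

Suppose that $B<M$ attackers add their votes to those of the $M$ normal workers. In round $t$, their votes may depend on all the functions $f_m$, on $w^{(0)},\dots,w^{(t)}$ and on their own coins. They do not observe the seed or the individual normal votes. This model includes the attack $-\mathrm{sign}(\nabla F(w^{(t)}))$ analyzed in [1].

**Theorem 3.** Under Assumptions 1–3 and any such attack, Sweep-SIGNSGD satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_1\lesssim A+A^{2/3}\Phi^{1/3}+\frac{B\|\boldsymbol b\|_1}{M}.$$

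**Remark 4.** For *sto-sign*, [1, Theorem 7] gives a per-round condition that requires $|\nabla_iF|\ge Bb_i/M$. Theorem 3 gives a rate of convergence down to this scale, up to logarithmic factors.

## 6 Conclusion

Stateless workers and a plain majority vote suffice for the rate $\tilde O(T^{-1/3})$ on heterogeneous data. In the range of Remark 3, this rate is the best possible. The result is theoretical: our constants and logarithmic powers are very large, and we report no experiments. Stochastic gradients, partial participation and differential privacy are left open.

# Supplementary Material

Section S1 analyzes one coordinate during one block. Section S2 proves the theorems. We allow $0\le B<M$, so that Theorem 1 is the case $B=0$ of Theorem 3. Until $C_0$ is fixed in Section S2.1, the constants hidden by $\lesssim$ do not depend on it.

## S1 Analysis of One Block

Let $\zeta=e^{-\Lambda/2}$ and $\nu=1/(16(1+4\sigma))$. The definitions give
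$$K\le R\lesssim M,\quad B\le R,\quad N\lesssim K,\quad \nu^{-1}\lesssim1,\quad M^3e^{-\Lambda}\le\zeta,\quad 2^{-J}\le e^{-\Lambda},$$
$$A\le\epsilon\le\Theta,\qquad \tau_i\ge\frac\Theta d,\qquad\sum_i\tau_i\le2\Theta,\qquad\frac\nu{\tau_i}\le\frac{2M}{Rs_i}\le\frac1{8\tau_i}.\tag{1}$$
The weights $2^{-j}$ of all channels sum to less than 16.

We condition on everything before the block and call its iterates $w_0,\dots,w_N$. We fix a coordinate $i$ and omit this index. Define
$$g=\nabla_iF(w_0),\qquad Y_c(w)=\sum_{m\in S}\beta_{m,c}(w)-o_c,$$
$$\delta(w)^2=\frac1M\sum_m\big(\nabla_if_m(w)-\nabla_if_m(w_0)\big)^2,\qquad\delta_t=\delta(w_t).$$
Note that $|\nabla_iF(w_t)-g|\le\delta_t$.

For a round $t<N$ in pass $k$, let $\omega_t=1/(R-k+1)$. Then $\omega_t\ge1/R$, and
$$\sum_t\omega_t\le(8J+10)(1+\ln R)K/R\lesssim K/R .$$
Define the deterministic quantities
$$\bar\delta^2=\frac{\sum_t\omega_t\mathbb E\delta_t^2}{\sum_t\omega_t},\qquad y=K\Big(\frac{\bar\delta}\tau+\frac BR\Big).$$
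By Cauchy–Schwarz and (1),
$$\sum_t\omega_t\Big(\frac Ms\|\delta_t\|_{L^2}+B\Big)\lesssim y,\qquad\sum_t\|\delta_t\|_{L^2}\lesssim\tau y,\qquad\sum_t\mathbb E\delta_t^2\lesssim\frac{\tau^2y^2}K.\tag{2}$$

### S1.1 Sweeps, Channels and Guards

**Lemma 1.** In a sweep, each $\kappa(k)$ is uniformly distributed. Given the earlier draws, it takes any given value with probability at most $e/(R-k+1)$. Moreover, the maximum of
$$\Big|\sum_{k'\le k}\mathrm{sign}(Y-\kappa(k'))-\frac{2kY}R\Big|$$
over $k\le R$ and integers $|Y|\le R/2$ has $L^2$ norm $O(r^3)$. The displayed quantity is zero for $k=R$.

*Proof.* The rule is invariant under swapping the children of any node, which gives uniformity. A child holding $n'$ of its parent's $n$ unused leaves is chosen with probability at most $(1+1/r)n'/n$. Multiplying along a path gives the second claim.

The *imbalance* of a node is the absolute difference between the numbers of unused leaves of its children. While it is positive, each visit lowers it by one with probability at least $(1+1/r)/(2+1/r)$, and otherwise raises it by one. Hence $(1+1/r)^{\text{imbalance}}$ is a supermartingale until the imbalance returns to zero. An excursion starting at 1 therefore reaches $x$ with probability at most $2^{(1-x)/r}$. There are at most $R^2$ excursions in the tree, so the largest imbalance $I$ that ever occurs satisfies $\|I\|_{L^2}=O(r^2)$.

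By induction on $l$, after $k$ draws the number of used leaves below a node of depth $l$ is within $I$ of $k2^{-l}$. The set $\{\kappa<Y\}$ has $Y+R/2$ elements and is a disjoint union of at most $r$ subtrees. So the displayed quantity is at most $2rI$. It vanishes when all leaves have been used. ∎

Let $\kappa_t$ be the threshold of channel round $t$. Let $\mathcal F_t$ be generated by all randomness of the block, including the attackers' coins, except the thresholds of rounds $t,t+1,\dots$. Then $w_t$ is $\mathcal F_t$-measurable, and
$$P(\kappa_t=\kappa\mid\mathcal F_t)\le e\,\omega_t .\tag{3}$$
We also use the fact that at most $4x$ half-integers lie within distance $x\ge0$ of a given integer.

**Lemma 2.**

(i) In a channel round, either the normal votes sum to $2(Y_c(w_t)-\kappa_t)$, or one of the exceptions in Definition 2 applies. In the latter case the common vote equals $\mathrm{sign}(Y_c(w)-\kappa_t)$ for every $w$.

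(ii) If $|g|\le4\tau$, then
$$\Big|\sum_c2^{-j}Y_c(w_0)-\frac{Mg}s\Big|\le M2^{-J},\qquad P\Big(\max_c|Y_c(w_0)|>\frac R2\Big)\lesssim e^{-\Lambda}.$$

*Proof.* (i) If $0\le p\le M-|S|$, the sum is $2(Y_c+o_c+p)-M=2(Y_c-\kappa_t)$. When $|S|=M-R$, this is always the case, since $p=(R\pm1)/2-\kappa_t\in[0,R]$. Otherwise $|S|\le(M+1)/2$. Then $p<0$ implies $o_c+\kappa_t>|S|$, and $p>M-|S|$ implies $o_c+\kappa_t<0$. The claim follows from $0\le Y_c+o_c\le|S|$.

(ii) Since $|z_m|<2$ and $|n_{m,j}-2^jz_m|<1$, every $D_{m,j}$ lies in $\{-2,\dots,2\}$. Hence the four bits of worker $m$ at level $j$ sum to $D_{m,j}+2$. The four offsets of a group sum to $2|S|$. Therefore
$$\sum_c2^{-j}Y_c=\sum_m\sum_j2^{-j}D_{m,j}=\sum_m2^{-J}n_{m,J}.$$
No clipping occurs at $w_0$, because $|\nabla_if_m(w_0)|\le4\tau+b_i\le s$. So $\sum_mz_m(w_0)=Mg/s$, which proves the first claim.

Now condition on the $\varphi_m$. The bits of a given channel at $w_0$ are independent. Their means are $1/2$ for $j\ge1$ and $1/2+z_m/4$ for $j=0$. The shifts telescope on $S_1$, so both groups satisfy
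$$\Big|\sum_{m\in S}z_m(w_0)\Big|\le M|g|/s+R+1\le5R/4+1 .$$
Thus the conditional mean of $Y_c(w_0)$ is at most $3/4+5R/16\le3R/8$ in absolute value. By Hoeffding's inequality, a deviation of $R/8\ge2M\sigma$ has probability at most $2e^{-8M\sigma^2}\le2e^{-\Lambda}$. A union bound over the channels finishes the proof. ∎

In a guard round, let $x=\nabla_iF(w_t)\mp\tau$ be the shifted gradient. Call the round *faulty* if $|x|\ge\tau/2$ and the outcome is not $\mathrm{sign}(x)$.

**Lemma 3.** Given the past, a guard round is faulty with probability at most $e^{-\Lambda}$.

*Proof.* Let $x\ge\tau/2$; the other case is analogous. Put $\hat b=\tau/\sigma\ge b_i$. The shifted local gradients average to $x$ and lie within $\hat b$ of it. If $x\ge3\hat b$, all $M>B$ normal workers vote $+1$.

Otherwise, lower all shifted gradients by $(x-\hat b)_+$. This removes the clipping and does not increase any mean vote. So the average of the mean votes is at least $\min\{x,\hat b\}/(2\hat b)\ge x/(6\hat b)\ge\sigma/12$. By Hoeffding's inequality, the normal votes sum to at most $B$ with probability at most $\exp(-M(\sigma/12-B/M)^2/2)\le e^{-\Lambda}$. ∎

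### S1.2 Stability of the Outcomes

The *frozen outcome* of a channel round is $\mathrm{sign}(Y_c(w_0)-\kappa_t)$. A *mismatch* is a channel round whose actual outcome differs from the frozen one. Let $W_j$ count the mismatches at level $j$, and let $W=\sum_j2^{-j}W_j$.

**Lemma 4.** $\mathbb EW\lesssim y+\zeta$ and $\mathbb EW^2\lesssim y^2+y+\zeta$.

The iterates depend on the dithers $\theta$, so the gradients could in principle move toward the rounding boundaries. Steps 1 and 2 show that the outcomes reveal too little about $\theta$ for this to matter, up to an additive $O(\Lambda)$. Step 3 removes that additive term.

*Proof.* **Step 1: few roundings change.** Let $H_j(w)$ be the number of workers with $n_{m,j}(w)\ne n_{m,j}(w_0)$, and let $H_{-1}=0$. For a channel of level $j$,
$$|Y_c(w)-Y_c(w_0)|\le H_j(w)+H_{j-1}(w).$$
For fixed $w$ and $\varphi$, the variable $H_j(w)$ is a sum of independent indicators. Its mean is at most
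$$2^j\sum_m|z_m(w)-z_m(w_0)|\le\mu_j(w):=2^jM\delta(w)/s .$$
Put $\lambda=576$. The bound $\mathbb Ee^{\lambda H_j(w)}\le\exp((e^\lambda-1)\mu_j(w))$ gives
$$P\big(H_j(w)>e^\lambda\mu_j(w)+x\big)\le e^{-\lambda x}.\tag{4}$$

We define *ambiguous* rounds recursively. Let $\ell_j(t)$ count the ambiguous rounds of level $j$ before round $t$, with $\ell_{-1}=\ell_{J+1}=0$. Put $u_{-1}=0$ and
$$u_j(t)=e^\lambda\mu_j(w_t)+\Lambda+\big(\ell_j(t)+\ell_{j+1}(t)\big)/\lambda .$$
A round $t$ of a level-$j$ channel $c$ is ambiguous if
$$|\kappa_t-Y_c(w_0)|\le u_j(t)+u_{j-1}(t)+B/2 .$$
Let $\mathcal E$ be the event that $H_j(w_t)\le u_j(t)$ for all $j$ and all $t<N$. By Lemma 2(i), every mismatch is ambiguous for as long as these inequalities hold.

Suppose they first fail in round $t$, at level $j$. Fix all randomness except the dithers $(\theta_{m,i,j})_m$. These dithers enter only the votes on coordinate $i$ at levels $j$ and $j+1$. We claim that $w_t$ is determined by two pieces of data:

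- the values $Y_c(w_0)$ of the at most 16 channels at these two levels;
- the string of outcomes on coordinate $i$ in their ambiguous rounds before $t$, whose length is $\ell=\ell_j(t)+\ell_{j+1}(t)$.

To see this, simulate the block round by round. Whether a round is ambiguous is determined by the trajectory so far, the thresholds and the frozen counts. At levels $j$ and $j+1$ of coordinate $i$, use the next bit of the string if the round is ambiguous, and the frozen outcome otherwise. Every other outcome is computed from the trajectory and the fixed randomness.

Each possible value of the two pieces of data thus gives a candidate for $w_t$ that does not depend on $(\theta_{m,i,j})_m$. Apply (4) to each candidate with $x=\Lambda+\ell/\lambda$. A union bound gives
$$P(\mathcal E^c)\le N(J+1)(M+1)^{16}\sum_{\ell\ge0}2^\ell e^{-\lambda\Lambda-\ell}\lesssim e^{-\Lambda}.$$
Since $W\le16K$, the event $\mathcal E^c$ contributes $\tilde O(\zeta)$ to both moments.

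**Step 2: few rounds are ambiguous.** Let $\ell_j$ be the final counts. Call a level-$j$ round *close* if $|\kappa_t-Y_c(w_0)|\le4e^\lambda\mu_j(w_t)+B$, and let $X_j$ count these rounds. An ambiguous round that is not close satisfies
$$|\kappa_t-Y_c(w_0)|\le4\Lambda+2(\ell_{j-1}+2\ell_j+\ell_{j+1})/\lambda .$$
Each of the eight channels of level $j$ uses each threshold at most once. Therefore
$$\ell_j\le X_j+128\Lambda+(\ell_{j-1}+2\ell_j+\ell_{j+1})/9 .$$
For $\ell'_j=(\ell_j-256\Lambda)_+$, this implies $\ell'_j\le X_j+(\ell'_{j-1}+2\ell'_j+\ell'_{j+1})/9$. Multiplying by $2^{-j}$ and summing yields $\sum_j2^{-j}\ell_j'\le2X$, where $X=\sum_j2^{-j}X_j$.

On $\mathcal E$ we have $W_j\le\ell_j$, and hence
$$W\le2X+256\Lambda U,\qquad U=\sum_j2^{-j}\mathbb 1\{W_j>0\}\le2 .\tag{5}$$

The variable $X$ is a sum over rounds of increments in $[0,1]$. Let $\hat X$ be the sum of their conditional means given $\mathcal F_t$. By (3), $\hat X\lesssim\sum_t\omega_t(M\delta_t/s+B)$, so (2) gives $\|\hat X\|_{L^2}\lesssim y$. Moreover, $X-\hat X$ is a sum of martingale differences with total variance at most $\mathbb E\hat X$. Thus
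$$\mathbb EX\lesssim y,\qquad\mathbb EX^2\lesssim y^2+y .\tag{6}$$

**Step 3: the first mismatch.** We show that
$$P(W_j>0)\lesssim2^jy+\zeta .\tag{7}$$
This gives $\mathbb EU^2\le2\mathbb EU\lesssim y+\zeta$, and the lemma then follows from (5) and (6).

Let $j'$ range over $\{j-1,j\}\cap\{0,\dots,J\}$. Let $\mathcal G$ be generated by the values $n_{m,j'}(w_0)$ and by all randomness other than the dithers $\theta_{m,i,j'}$. Given $\mathcal G$, the dither $\theta_{m,i,j'}$ is uniform on an interval of some length $\rho_{m,j'}$.

Because of the shift $\varphi_m-\varphi_{m+1}$, the fractional part $f$ of $2^{j'}z_m(w_0)$ is uniform. The length $\rho_{m,j'}$ equals $f$ with probability $f$, and $1-f$ otherwise. So it has density $2x$ on $[0,1]$. For any random $Z\ge0$, splitting at $\rho_{m,j'}=e^{-\Lambda}$ and applying Cauchy–Schwarz gives
$$\mathbb E\min\{1,Z/\rho_{m,j'}\}\le e^{-2\Lambda}+\sqrt{2\Lambda}\,\|Z\|_{L^2}.\tag{8}$$

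Consider a *shadow run* in which the functions $n_{m,i,j'}(\cdot)$ are replaced by their values at $w_0$. Its iterates $\tilde w_t$ are $\mathcal G$-measurable. Let $E_t$ be the event that the true rule and the shadow rule give different outcomes in round $t$, when both are evaluated at $\tilde w_t$ with the attackers' votes from the shadow run. Let $t_*$ be the first $t$ for which $E_t$ occurs, or $\infty$ if there is none. The event $\{t_*\ge t\}$ belongs to $\mathcal F_t$, and $w_t=\tilde w_t$ on it.

Put $\pi_t=P(E_t\mid\mathcal G)$. Comparing a Riemann sum with $\int(1-x)_+dx$, we obtain
$$P(t_*<\infty\mid\mathcal G)\le\min\Big\{1,\sum_t\pi_t\Big\}\le2\sum_t\pi_t\Big(1-\sum_{t'<t}\pi_{t'}\Big)_+\le2\sum_t\pi_tP(t_*\ge t\mid\mathcal G).$$

In guard rounds, $\pi_t=0$. In channel rounds, $\pi_t=\Pi_t(\kappa_t)$ for an $\mathcal F_t$-measurable function $\Pi_t$. By Lemma 2(i), two counts that differ by $n$ give different outcomes for at most $n$ thresholds. Hence
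$$\sum_\kappa\Pi_t(\kappa)\le\sum_{m,j'}\min\Big\{1,\frac{2^j|z_m(\tilde w_t)-z_m(w_0)|}{\rho_{m,j'}}\Big\}.$$
We integrate out $\kappa_t$ using (3), replace $\tilde w_t$ by $w_t$ on $\{t_*\ge t\}$, and apply (8). Since $\sum_m\|z_m(w_t)-z_m(w_0)\|_{L^2}\le M\|\delta_t\|_{L^2}/s$, the result is
$$P(t_*<\infty)\lesssim\sum_t\omega_t\Big(Me^{-2\Lambda}+2^j\frac Ms\|\delta_t\|_{L^2}\Big)\lesssim\zeta+2^jy .$$

Finally, the level-$j$ counts of the shadow run are frozen. So if $t_*=\infty$, a level-$j$ mismatch requires $|\kappa_t-Y_c(w_0)|\le B/2$. By (3), this happens in some round with probability at most $2eB\sum_t\omega_t\lesssim y$. This proves (7). ∎

### S1.3 Movement of One Coordinate

**Lemma 5.** Let $x_t=(w_t-w_0)_i$ and $h=\min\{1,|g|/\tau\}$. Then
$$\mathbb E[gx_N]\le-\tfrac\nu2K\eta|g|h+\tilde O\big(\eta\tau(y^2/K+\zeta)\big),\tag{9}$$
$$\mathbb Ex_t^2\lesssim\eta^2(1+K^2h^2+y^2)\qquad(t\le N),\tag{10}$$
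$$\mathbb Ex_N^2\lesssim\eta^2\big(\mathbb 1\{K<R\}+K^2h^2+y^2+y+\zeta\big).\tag{11}$$

*Proof.* **Case $|g|>4\tau$.** Here $h=1$ and $|x_t|\le48K\eta$, which gives (10) and (11). A guard round returns $\mathrm{sign}(g)$ unless it is faulty or $\delta_t>|g|/2$. In the latter case, $|g|\le\delta_t^2/\tau$. In each pass, the guards have total weight 32 and the channels have total weight less than 16. Hence
$$\mathbb E[gx_N]\le-(16-64e^{-\Lambda})K\eta|g|+\frac{32\eta}\tau\sum_t\mathbb E\delta_t^2 ,$$
and (9) follows from (2).

**Case $|g|\le4\tau$.** Here $|g|/\tau\le4h$. We split $-x_t/\eta$ into three parts.

*Frozen outcomes.* Let $Z_t$ be their weighted sum, and let $\gamma=2M/(Rs)$. The thresholds are uniform and independent of the frozen counts. So Lemma 2(ii) gives
$$\mathbb EZ_N=K\gamma g+\tilde O(\zeta).$$
Suppose that all $|Y_c(w_0)|\le R/2$. After $k$ complete passes, $Z_t$ differs from $k\gamma g$ by at most $2M2^{-J}$ plus the weighted sum of the errors in Lemma 1. That sum has $L^2$ norm $\tilde O(1)$ and vanishes for $k=R$. An incomplete pass adds at most 16, and $|k\gamma g|\le Kh$ by (1). The event that some $|Y_c(w_0)|>R/2$ contributes $\tilde O(\zeta)$ to the second moment. Thus $\eta Z_t$ obeys (10) and (11).

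*Mismatches.* Their contribution is at most $2W$ in absolute value. By Lemma 4, it obeys (10) and (11) after multiplication by $\eta$.

*Guards.* Compare the guard outcomes with the pattern $(-1,+1)$ in each pass. The weighted partial sums of this pattern are at most 16 in absolute value and vanish at $t=N$. The event that some guard is faulty has probability at most $2Ke^{-\Lambda}$, so it contributes $\tilde O(\zeta)$ to the first two moments.

A non-faulty deviation from the pattern requires $|\nabla_iF(w_t)|>\tau/2$, and it adds $32\,\mathrm{sign}(\nabla_iF(w_t))$. The number of such deviations is at most $\sum_{\text{guards}}2(|g|+\delta_t)/\tau$. By (2), its $L^2$ norm is $\tilde O(Kh+y)$. This completes the proof of (10) and (11).

If such a deviation has the sign opposite to $g$, then $\delta_t\ge|g|+\tau/2$, so $|g|\le\delta_t^2/(2\tau)$. Adding the three parts and using $\gamma\ge\nu/\tau$, we get
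$$\mathbb E[gx_N]\le-\nu K\eta\frac{g^2}\tau+\tilde O\Big(\eta|g|y+\eta\tau\zeta+\frac\eta\tau\sum_t\mathbb E\delta_t^2\Big).$$
By Young's inequality, $\tilde O(|g|y)\le\nu Kg^2/(2\tau)+\tilde O(\tau y^2/K)$. Now (2) and $g^2/\tau\ge|g|h$ give (9). ∎

## S2 Proofs

### S2.1 Proof of Theorems 1 and 3

We restore the coordinate index. For one block, define
$$G=\sum_i|g_i|h_i,\qquad Q=\sum_i\frac{\tau_iy_i^2}{K^2},\qquad V=\frac{dL^2}\Theta\max_{t\le N}\mathbb E\|w_t-w_0\|_2^2 ,$$
$$\Gamma=\frac{\epsilon^2}\Theta+\frac{B^2\Theta}{R^2},\qquad\psi=\frac{K\epsilon}\Theta\le\Lambda^{-C_0}.$$
These quantities are finite because the steps are bounded. Since $\tau_i\ge\Theta/d$,
$$\sum_ih_i^2\le\frac{dG}\Theta,\qquad\sum_iy_i^2\le\frac{K^2dQ}\Theta,\qquad\sum_iy_i\le Kd\sqrt{Q/\Theta}.$$

Summing (10) over $i$ and using $L\eta d=\epsilon$ gives $V\lesssim\epsilon^2/\Theta+\psi^2(G+Q)$. Assumption 2 gives $\sum_i\bar\delta_i^2\le\Theta V/d$, and hence $Q\le2V+4B^2\Theta/R^2$. For large $C_0$, the term $\psi^2Q$ can be absorbed, so
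$$Q+V\lesssim\Gamma+\psi^2G .\tag{12}$$

The smoothness of $F$, together with (9) and (11), gives
$$\frac{\mathbb EF(w_N)-F(w_0)}{K\eta}\le-\frac\nu2G+\tilde O\Big(Q+\zeta\Theta+\frac\epsilon K\mathbb 1\{K<R\}+\psi(G+Q)+\epsilon\sqrt{Q/\Theta}\Big).$$
The last term is at most $Q+\epsilon^2/\Theta$. By (12), the total coefficient of $G$ in the error term is $\tilde O(\psi)$, with a constant independent of $C_0$. We now fix $C_0$ so large that this coefficient is at most $\nu/4$. From here on, constants may depend on $C_0$.

If $K<R$, then $K\ge\Lambda^{-C_0}\Theta/(2\epsilon)$, so $\epsilon/K\lesssim\Gamma$. Also $\Theta\lesssim\sqrt M\,\Phi+A$ and $\sqrt\zeta=(M(1+\Phi/A))^{-3/2}$, so $\zeta\Theta\lesssim A^2/\Theta\le\Gamma$. Therefore
$$\mathbb EF(w_N)-F(w_0)\le K\eta\big(-\nu G/4+\tilde O(\Gamma)\big).$$

For the analysis, continue the run to $n=\lceil T/N\rceil$ complete blocks. Let $\bar G$ be the average of $\mathbb EG$ over these blocks. Telescoping and Assumption 1 give
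$$\bar G\lesssim\frac\Delta{nK\eta}+\Gamma\lesssim\frac\Delta{T\eta}+\Gamma=\frac{A^2}\epsilon+\Gamma\le2\Gamma ,\tag{13}$$
where we used $\epsilon^3=A^2\Theta$.

Separate the coordinates with $|g_i|>\tau_i$ and apply Cauchy–Schwarz to the others. This gives $\|\nabla F(w_0)\|_1\le G+\sqrt{2\Theta G}$. So every iterate of the block satisfies
$$\mathbb E\|\nabla F(w_t)\|_1\le G+\sqrt{2\Theta G}+\sqrt{\Theta V}.$$
Each block contains at most a fraction $2/n$ of the first $T$ rounds. By (12), (13), Jensen's inequality and $\Gamma\le2\Theta$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|_1\lesssim\sqrt{\Theta\Gamma}\le\epsilon+\frac{B\Theta}R .$$

Finally, $\Theta\lesssim A+\Phi+B\|\boldsymbol b\|_1/M$, so
$$\epsilon\lesssim A+A^{2/3}\Phi^{1/3}+B\|\boldsymbol b\|_1/M .$$
Since $R\ge16M\sigma\ge B$, we also have $B\Theta/R\lesssim A+B\|\boldsymbol b\|_1/M$. ∎

### S2.2 Proof of Corollary 1

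Here $\tau_i\le2\Theta/d$, so the same separation of coordinates gives
$$\mathbb E\|\nabla F(w_t)\|_2\le G+\sqrt{2\Theta G/d}+\sqrt{\Theta V/d}.$$
By (12) and (13) with $B=0$, the average is $\tilde O(\epsilon^2/\Theta+\epsilon/\sqrt d)$. It remains to use $\epsilon^2/\Theta\le A$ and $\Phi=db/\sqrt M$. ∎

### S2.3 Proof of Theorem 2

The notation of Section S1 is not used here, and $c,C$ denote positive absolute constants. We first show that one round of voting is only weakly correlated with a small gradient.

**Lemma 6.** For every $a>0$, there is a distribution of $v\in\{\pm1\}^d$ and $u_1,\dots,u_M\in\mathbb R^d$ with $\frac1M\sum_mu_m=av$ and $\|u_m-av\|_\infty\le b$ that has the following property. For all Borel maps $q_m:\mathbb R^d\to\{\pm1\}^d$, the vote $\tilde g=\mathrm{sign}(\sum_mq_m(u_m))$ satisfies
$$\mathbb E|\langle v,\tilde g\rangle|\le d\min\big\{1,\ C(a\sqrt M/b+d^{-1/2}+e^{-cM})\big\}.$$

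*Proof.* The bound $d$ always holds. Rescale so that $b=1$. If $a\sqrt M>1/4$, take $u_m=av$ and $C\ge4$.

Otherwise, let $v$ be uniform and put $s=Ma$. Independently for each $i$, draw $(u_{m,i})_m$ uniformly from the slice of $[-\frac12,\frac12]^M$ on which the sum is $sv_i$. Let $p_M$ be the density of a sum of $M$ independent uniform variables on $[-\frac12,\frac12]$. Since $s\le\sqrt M/4$, we have $p_M(s)\ge c/\sqrt M$. This follows from the local limit theorem for large $M$, and from continuity and positivity for the remaining $M$.

Fix $i\ne k$ and condition on all other coordinates. The two votes of worker $m$ on coordinates $i$ and $k$ partition the square $[-\frac12,\frac12]^2$ into at most four cells. The product $\tilde g_i\tilde g_k$ is a function $\Psi(C_1,\dots,C_M)\in\{\pm1\}$ of the workers' cells. Define the continuous function
$$H=\sum_{C_1,\dots,C_M}\Psi(C_1,\dots,C_M)\,\mathbb 1_{C_1}*\dots*\mathbb 1_{C_M}.$$
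Then $\mathbb E[\tilde g_i\tilde g_k\mid v_i,v_k]=H(sv_i,sv_k)/p_M(s)^2$. Its Fourier transform satisfies
$$|\hat H|\le\prod_m\chi_m,\qquad\chi_m=\sum_{C_m}|\hat{\mathbb 1}_{C_m}| .$$
By Plancherel's identity, $\int\chi_m^2\le16\pi^2$.

Next we bound $\chi_m(\omega)$ for $\omega\ne0$. Let $U$ be uniform on the square and let $\rho=\min\{1,\|\omega\|_\infty\}$. Taking the phases of the four Fourier integrals gives angles $\vartheta_1,\dots,\vartheta_4$ with
$$\chi_m(\omega)\le\mathbb E\max_l\cos(\langle\omega,U\rangle-\vartheta_l).$$
Modulo $2\pi$, the variable $\langle\omega,U\rangle$ has density at most $1/(2\pi)+1/\|\omega\|_\infty\le2/\rho$. So with probability at least $1/2$, it is at distance at least $\rho/32$ from all four angles. Hence $\chi_m(\omega)\le e^{-c\rho^2}$.

In particular, $\hat H$ is integrable. Fourier inversion gives
$$\begin{aligned}|\mathbb E[v_iv_k\tilde g_i\tilde g_k]|&\le CM\int|\sin(s\omega_1)\sin(s\omega_2)|\prod_m\chi_m(\omega)\,d\omega\\&\le CM\Big(s^2\int_{\|\omega\|_\infty\le1}\|\omega\|_\infty^2e^{-cM\|\omega\|_\infty^2}d\omega+e^{-c(M-2)}\int\chi_1\chi_2\Big).\end{aligned}$$
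The first integral in the last line is $O(M^{-2})$, and the second is at most $16\pi^2$. After adjusting $c$ and $C$, the bound is $C(Ma^2+e^{-cM})$. Summing over $i$ and $k$ yields
$$\mathbb E\langle v,\tilde g\rangle^2\le d+Cd^2(Ma^2+e^{-cM}),$$
and the lemma follows by Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Assume $w^{(0)}=0$. With $c$ from Lemma 6 and a small absolute constant $c_1\le1$, put
$$\mu=\min\{(1+\Phi/A)^{1/3},\,T^{1/2},\,d^{1/4},\,e^{cM/2}\},\qquad\epsilon_0=c_1A\mu,\qquad a=\epsilon_0/d .$$
We choose one of the following two problems, each with probability $1/2$.

- *Quadratic problem.* Every $f_m(w)$ equals $\frac L2\|w\|_2^2$.
- *Slope problem.* Draw $v$ and the $u_m$ from Lemma 6. Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,(3/2+x/\Delta)_+\}$. Set
$$F(w)=\phi(a\langle v,w\rangle),\qquad f_m(w)=F(w)+\langle u_m-av,w\rangle .$$

Both problems satisfy Assumptions 1–3. For the second, $\inf\phi=-\Delta$, and the smoothness constant is $a^2d/\Delta\le L$ because $\epsilon_0^2\le A^2T$.

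Fix the seed, and let $S=\sum_{t\le T-2}\eta_t$.

**Large learning rates.** Suppose $S>T\epsilon_0/(Ld)$. On the quadratic problem,
$$\|\nabla F(w^{(t)})\|_1+\|\nabla F(w^{(t+1)})\|_1\ge Ld\eta_t .$$
So the average gradient norm is at least $\epsilon_0/2$.

**Small learning rates.** Suppose $S\le T\epsilon_0/(Ld)$, and consider the slope problem. Let $\tilde g^{(t)}$ be the vote produced in round $t$ by the constant gradients $u_m$. Consider the event
$$a\sum_{t\le T-2}\eta_t|\langle v,\tilde g^{(t)}\rangle|\le\Delta/2 .$$
On this event, induction shows that $w^{(0)},\dots,w^{(T-1)}$ all lie in the region where $\phi'=1$. There the local gradients are the $u_m$, and $\|\nabla F\|_1=\epsilon_0$. By Markov's inequality and Lemma 6, the event fails with probability at most
$$\frac{2\epsilon_0^2}{A^2}\min\big\{1,\ C(\epsilon_0/\Phi+d^{-1/2}+e^{-cM})\big\}.$$
If $\Phi\le A$, this is at most $4c_1^2$. If $\Phi>A$, then $\mu^3\le2\Phi/A$, and it is at most $8Cc_1^2$. For small $c_1$, both bounds are below $1/2$. So the expected average gradient norm is at least $\epsilon_0/2$.

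For every seed, the random problem therefore has expected average gradient norm at least $\epsilon_0/4$. Averaging over the seed, we find a fixed problem whose expectation is at least $\epsilon_0/5$. The theorem follows with $c_*=\min\{c_1/5,c/2\}$. ∎
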